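# Nearly Optimal Bicriteria Approximation for Motif Discovery via Convex Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Motif Discovery asks for $K$ motifs, with lengths in a given range, that tile a collection of sequences of total length $\ell$ with the fewest mismatched or unmatched characters. We determine, up to lower-order factors, how many extra motifs a polynomial-time algorithm needs in order to approach the optimum. For every input and every $K$, a deterministic rounding of an atomic-norm relaxation returns $O((K/\varepsilon)\log(1/\varepsilon))$ motifs in the same length range, with cost at most $(1+\eta)\mathrm{OPT}+\varepsilon\ell$ for any fixed $\eta>0$. With insertions and deletions, the factor $1+\eta$ becomes $3$.

Conversely, for every $\theta>0$ and all small $\varepsilon$, such a guarantee is NP-hard to achieve with $K/\varepsilon^{1-\theta}$ motifs in that range. This holds for binary sequences and with any constant in front of $\mathrm{OPT}$. For substitutions over a fixed alphabet, the same rounding matches a $0.317$ fraction of the optimal number of characters without any extra motif.

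## 1. Introduction

**Motif Discovery (MD).** The input consists of sequences $x_1,\dots,x_N$ of total length $\ell$ over an alphabet $\Sigma$, a budget $1\le K\le\ell$, a length range $1\le L_m\le L_M\le\ell$, and a penalty $d_U>0$. A *motif* is a string whose length lies in $[L_m,L_M]$. A *parse* by a set $S$ of motifs selects disjoint segments of the sequences and assigns a motif of $S$ to each. A segment $u$ assigned to $y$ costs $d(u,y)$, and each character outside the segments costs $d_U$.

In the *substitution model*, $|u|=|y|$ and $d$ is Hamming distance. In the *indel model*, $d$ is unit-cost edit distance. With $\mathrm{cost}(S)$ denoting the cost of the best parse, the optimum is

$$\mathrm{OPT}=\min_{|S|\le K}\mathrm{cost}(S).\tag{1}$$

The case $\mathrm{OPT}=0$ is the *decipher problem*: recover a code book from text written without separators.

This formulation is due to Yen et al. (2016). They observed that the usual motif finders, based on EM (Bailey et al., 2006) or Gibbs sampling (Lawrence et al., 1993), have no guarantee of solution quality, and they proposed a convex relaxation for the substitution model. Their guarantee applies only when $\mathrm{OPT}=0$ and the relaxation has a unique solution. To our knowledge, no worst-case approximation guarantee has been given for (1) with $K$ part of the input.

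**Clustering and Segmentation.** If segment boundaries are given, (1) is a clustering problem. The saving $d_U\ell-\mathrm{cost}(S)$ is then submodular. Greedy selection of $\lceil K\ln(1/\varepsilon)\rceil$ motifs from a candidate list therefore achieves a $1-\varepsilon$ fraction of the saving of any $K$ candidates (Nemhauser et al., 1978). Lin & Vitter (1992) gave related bicriteria guarantees by linear programming. Approximation schemes are known for a fixed number of Hamming clusters (Ostrovsky & Rabani, 2002), and for one motif occurring once per sequence (Li et al., 2002).

Unknown boundaries destroy submodularity. Suppose a sequence has $2L$ distinct letters and $S$ contains its middle $L$ letters as a motif. Adding either half of the sequence to $S$ gains nothing, while adding both doubles the saving.

Earlier work with unknown boundaries treats different questions. Néraud (1990) and Hermelin et al. (2008) study exact factorization. Agarwal et al. (2018) obtain logarithmic approximations for covering trajectories. Blum & Ravichandran (2024) learn dictionaries under structural and generative assumptions.

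In this work we show that unknown boundaries raise the required number of motifs from $K\ln(1/\varepsilon)$ to $K/\varepsilon^{1\pm o(1)}$, unless P = NP. Section 2 tightens the relaxation of Yen et al. Section 3 rounds it, using a dynamic program that builds a coverage function lying below the true objective. With $CK$ motifs, $C>1$, the rounding loses at most a $(1+\ln C)/C$ fraction of the relaxed saving, whatever the values of $K$, $\ell$, $L_m$ and $L_M$. Section 4 shows that the resulting exponent of $1/\varepsilon$ is optimal among polynomial-time algorithms that respect the length range. It also shows that some fixed power of $1/\varepsilon$ is needed even when a perfect code book exists.

## 2. Problem Formulation

### 2.1. Candidate Motifs

We first reduce to a polynomial list of motifs. Part (b) below is the sampling argument of Li et al. (2002).

**Lemma 1 (Candidates).** *Fix a parse. In each case below, every motif of the parse can be replaced by a member of a list $\mathcal Y$ so that the total distance to its segments grows by a factor of at most $\rho$. The list consists of motifs, does not depend on the parse, and is computable in polynomial time.*

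*(a) $\rho=1$ in either model, if $|\Sigma|^{L_M}\le\ell^{O(1)}$.*

*(b) $\rho=1+\eta$ in the substitution model, for any fixed $\eta\in(0,1)$, with $|\mathcal Y|\le\ell^{O(1/\eta^2)}$.*

*(c) $\rho=3$ in the indel model.*

*Proof.* For (a), list all motifs.

For (b), let $r=\lceil64/\eta^2\rceil$. List the columnwise plurality string of every $r$-tuple of segments with a common allowed length. Fix a motif of the parse and sample $r$ of its segments with replacement. In a given column, let $\pi$ be the letter distribution over all its segments, let $\hat\pi$ be the distribution in the sample, and put $c=1-\max_a\pi_a$. The motif has mismatch rate at least $c$ in this column.

If $c\le1/4$, Chebyshev's inequality shows that the sample plurality differs from the most frequent letter with probability at most $16c/r$. If $c>1/4$, the expected mismatch rate of the sample plurality exceeds $c$ by at most $2\,\mathbb E\|\hat\pi-\pi\|_2\le2/\sqrt r$. In both cases the expected excess is at most $8c/\sqrt r\le\eta c$. Summing over columns proves (b).

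For (c), list all segments, each truncated or padded to the nearest allowed length. Let $u$ be the segment closest to $y$ among those assigned to $y$, and let $d_0=d(u,y)$. Adjusting the length of $u$ takes at most $d_0$ edits, so the resulting candidate is within $2d_0$ of $y$. Every segment of $y$ already costs at least $d_0$, so its cost at most triples. □

### 2.2. A Convex Relaxation for Motif Discovery

Place the sequences end to end, with characters $1,\dots,\ell$. An *occurrence* $I$ consists of a nonempty segment $\{s_I+1,\dots,e_I\}$ inside one sequence and a motif $y_I\in\mathcal Y$. Its *gain* $w_I$ is $d_U(e_I-s_I)$ minus the distance from the segment to $y_I$. We keep only occurrences of positive gain.

Let $f(S)$ be the largest total gain of disjoint occurrences whose motifs lie in $S$. Then

$$\mathrm{cost}(S)=d_U\ell-f(S).\tag{2}$$

Our relaxation is the polynomial-size linear program

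$$\begin{aligned}\mathrm{LP}=\max_{W,z\ge0}\quad&\sum_I w_IW_I\\ \text{s.t.}\quad&\sum_{I\ni i}W_I\le1&&\text{for all }i,\\ &\sum_{I\ni i,\ y_I=y}W_I\le z_y&&\text{for all }i,y,\\ &\sum_y z_y=K.\end{aligned}\tag{3}$$

Every parse by at most $K$ candidates gives a feasible point, so $\mathrm{LP}\ge f(S)$ for all $S\subseteq\mathcal Y$ with $|S|\le K$. The last two constraints bound an atomic norm, whose atoms are the disjoint families of occurrences of a single motif.

The atoms of Yen et al. (2016) need not be disjoint. In our notation, they require only $W_I\le z_{y_I}$, and this is too weak for our purpose. Take $d_U=1$, $L_m=L_M=L$, and $L$ equally long sequences, each repeating its own letter. Mixing the $L$ possible tiling offsets uniformly covers almost every character, with $z_y=1/L$ on each constant motif and hence $K=1$. Yet in the substitution model, $k$ motifs match at most a $k/L$ fraction of these sequences.

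## 3. Algorithm

Sections 3.1 and 3.2 use no property of strings. They apply to arbitrary intervals with arbitrary positive gains and arbitrary labels $y_I$.

### 3.1. Quantile Dynamic Program

If occurrences became available independently of one another, (3) could be rounded by known methods for online allocation (Alaei, 2014; Rusmevichientong et al., 2020). The latter work also compares a backward value recursion with a linear program. Here independence fails, since selecting a motif makes all its occurrences available together. We therefore propagate a quantile of the future gain instead of an expectation.

Fix an optimal solution $(W,z)$ of (3) and a parameter $\tau>0$. Write $z(B)=\sum_{y\in B}z_y$. Set $V(\ell)=Q_y(\ell)=0$, and for $t=\ell-1,\dots,0$ define

$$Q_y(t)=\max\Big\{Q_y(t+1),\ \max_{I:\,y_I=y,\ s_I=t}\big[w_I+\max\{Q_y(e_I),V(e_I)\}\big]\Big\},\tag{4}$$

$$V(t)=\max\big\{v\ge0:\ v=0\ \text{ or }\ z(\{y:Q_y(t)\ge v\})\ge\tau\big\}.\tag{5}$$

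An empty inner maximum in (4) is omitted. Informally, $Q_y(t)$ is the gain promised by continuing from position $t$ with motif $y$. The value $V(t)$ is the largest gain promised by a set of motifs of mass at least $\tau$. Both are nonincreasing in $t$.

Each motif now receives a subset of the axis of gain values:

$$A_y=\big(V(0),Q_y(0)\big]\ \cup\ \bigcup_{t=0}^{\ell-1}\big(V(t+1),\min\{V(t),Q_y(t)\}\big].\tag{6}$$

Here $(a,b]$ is empty if $b\le a$. Put $A(S)=\bigcup_{y\in S}A_y$, and define the *depth* of a value $v$ as $D(v)=z(\{y:v\in A_y\})$.

The key fact, proved in Appendix A, is that $f(S)$ is at least the length of $A(S)$ for every $S$. It therefore suffices to solve a coverage problem on this axis, where overlaps cause no conflicts.

### 3.2. Rounding Scheme

**Algorithm 1** Quantile Rounding

> **input:** occurrences, gains, integers $K,k\ge1$, and $\tau>0$.
>
> 1. Solve (3).
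> 2. Compute (4), (5) and (6). Let $v_{\max}=\max_yQ_y(0)$ and $S=\emptyset$.
> 3. For $j=1,\dots,k$, add to $S$ a motif $y$ minimizing
> $$\int_{(0,v_{\max}]\setminus A(S\cup\{y\})}\big(1-D(v)/K\big)^{k-j}\,dv.$$
>
> **output:** $S$ and its best parse.

The endpoints in (6) divide the axis into $O(\ell|\mathcal Y|)$ intervals, so each integral is a sum of polynomially many terms. The best parse is found by weighted interval scheduling.

**Theorem 1 (Rounding).** *Algorithm 1 runs in time polynomial in its input size and $k$. With $C=k/K$, it returns a set $S$ of at most $k$ motifs such that*

$$f(S)\ \ge\ \frac{1-e^{-C\tau}}{1+\tau}\,\mathrm{LP}.$$

For $C>1$ and $\tau=(\ln C)/C$, this factor is at least $1-(1+\ln C)/C$.

### 3.3. Guarantee for Motif Discovery

**Theorem 2 (Bicriteria Approximation).** *In each case of Lemma 1, and for every $\varepsilon\in(0,1)$, a deterministic algorithm finds a set $S$ of at most $\lceil(2K/\varepsilon)\ln(2/\varepsilon)\rceil$ motifs with lengths in $[L_m,L_M]$ and*

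$$\mathrm{cost}(S)\le\rho\cdot\mathrm{OPT}+\varepsilon\,d_U\ell .$$

*Its running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* Run Algorithm 1 with the stated number of motifs and $\tau=\varepsilon/2$. Then $e^{-C\tau}\le\varepsilon/2$, so $f(S)\ge(1-\varepsilon)\mathrm{LP}$. Lemma 1 and the first constraint of (3) give

$$d_U\ell-\rho\cdot\mathrm{OPT}\le\mathrm{LP}\le d_U\ell.$$

The claim follows from (2). □

The rounding also gives a guarantee without extra motifs for the matching rate, which is the quantity reported in the experiments of Yen et al.

**Corollary 1 (Exact Budget).** *In the substitution model over a fixed alphabet, one can find in polynomial time at most $K$ motifs that match at least $0.317$ times as many characters as the best $K$ motifs.*

*Proof.* Take $d_U=1$, so that $f$ counts matched characters. In an optimal solution, every motif is a columnwise plurality of its segments. The number of mismatches is thus at most $|\Sigma|$ times the number of matches. By Lemma 1(b), passing to candidates loses at most an $\eta|\Sigma|$ fraction of the matches. With $k=K$ and $\tau=8/7$, the factor in Theorem 1 exceeds $0.3178$. Choose $\eta$ small enough. □

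## 4. Lower Bounds

### 4.1. Integrality Gap

For general labelled intervals, the loss in Theorem 1 is asymptotically exact, including its leading constant.

**Theorem 3 (Integrality Gap).** *For every $\theta\in(0,1)$ and all large $C$, there is a system of labelled intervals for which every set $S$ of at most $CK$ labels satisfies*

$$f(S)\le\Big(1-(1-\theta)\frac{\ln C}{C}\Big)\mathrm{LP}.$$

*Proof.* Let $r=\lceil C/((1-\theta/2)\ln C)\rceil$. For large integers $g$ and $K$, put $L=rg$ and $P=L+g$, and take $KL$ labels. For every list of $P$ distinct labels, create one sequence, all of the same large length. Label its successive length-$L$ intervals periodically from the list, and give each gain $L$. The point $W_I=z_y=1/L$ is feasible, so $\mathrm{LP}/\ell\to1$ as the sequences grow.

A set $S$ contains at most a $C/L$ fraction of the labels. Cut each list into $r+1$ runs of $g$ labels. Let $K\to\infty$ and then $g\to\infty$. In the limit, the fraction of lists in which every run meets $S$ is at most

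$$(1-e^{-C/r})^{r+1}\le\exp\big(-rC^{-1+\theta/2}\big),$$

which tends to zero as $C\to\infty$.

In every other sequence, the available intervals start in only $L$ consecutive residues modulo $P$. One point per period then meets all of them. Disjoint available intervals therefore cover at most an $L/P=1-1/(r+1)$ fraction of the sequence, apart from end effects. The relative loss is at least $(1-o(1))/(r+1)$, which proves the claim. □

### 4.2. Hardness of Approximation

The next result concerns actual strings and all polynomial-time algorithms. It takes $\Sigma=\{0,1\}$ and $d_U=1$.

**Theorem 4 (Hardness).**

*(a) For every $\theta\in(0,1)$, every sufficiently small $\varepsilon>0$ and every $\delta>0$, it is NP-hard to distinguish the following cases, given sequences and integers $K,L$.*

- *Yes: at most $K$ motifs of length exactly $L$ achieve cost at most $\delta\ell$ in the substitution model.*
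- *No: every set of at most $K/\varepsilon^{1-\theta}$ motifs with lengths in $[L,2L]$ has cost greater than $\varepsilon\ell$, even in the indel model.*

*(b) There is an absolute constant $c>0$ such that, for every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish the following cases.*

- *Yes: at most $K$ motifs with lengths in $[L,2L]$ achieve cost zero.*
- *No: every set of at most $K/\varepsilon^{c}$ such motifs has cost greater than $\varepsilon\ell$, even in the indel model.*

*Both parts hold with $L=O(\log\ell)$, where the constant depends on the fixed parameters.*

Since $L=O(\log\ell)$, all motifs can be listed, and Theorem 2 applies to these instances with $\rho=1$. The difficulty lies entirely in choosing motifs that fit together.

**Corollary 2.** *Suppose P ≠ NP. For every $\theta\in(0,1)$, every sufficiently small $\varepsilon$ and every constant $\rho\ge1$, no polynomial-time algorithm, in either model, always finds at most $K/\varepsilon^{1-\theta}$ motifs in the given length range with cost at most $\rho\cdot\mathrm{OPT}+\varepsilon\ell$.*

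*Proof.* Apply Theorem 4(a) with parameters $\theta/2$, $2\varepsilon$ and $\delta=\varepsilon/\rho$, and set $L_m=L_M=L$. For small $\varepsilon$ we have $\varepsilon^{-1+\theta}\le(2\varepsilon)^{-1+\theta/2}$. The algorithm's output would therefore have cost at most $2\varepsilon\ell$ exactly in the Yes case. □

The proof of Theorem 4, in Appendix B, represents a label in a projection game by the offset at which a sequence is tiled. Additive secret sharing lets us prescribe information in every window, even though the windows overlap.

Three questions remain open. We have not determined the best exponent in Theorem 4(b), or the best constant in Corollary 1. Also, the reduction relies on the lower limit $L_m$, so it does not constrain algorithms that may output shorter motifs.

## 5. Appendix A: Proof for Theorem 1

Write $|A|$ for Lebesgue measure, and put

$$H_y(t)=\max\{Q_y(t),V(t)\},\qquad h_y(t)=H_y(t)-V(t),\qquad R=\sum_yz_yh_y(0).$$

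Each $H_y$ is nonincreasing. By maximality in (5),

$$z(\{y:h_y(t)>0\})<\tau\qquad\text{for all }t.\tag{7}$$

We first show that covered values can be realized by a parse.

**Lemma 2 (Coverage Lower Bound).** *Every $S\subseteq\mathcal Y$ satisfies $f(S)\ge|A(S)|$.*

*Proof.* Assume $S\neq\emptyset$. The function $\mu(v)=|A(S)\cap(0,v]|$ is nondecreasing and 1-Lipschitz. Let $F(t)$ be the best gain of disjoint occurrences with $y_I\in S$ and $s_I\ge t$. We prove by backward induction that

$$F(t)\ge\mu(V(t))\quad\text{and}\quad F(t)\ge\mu(Q_y(t))\ \text{ for all }y\in S.\tag{8}$$

At $t=\ell$, all terms vanish. Let $t<\ell$ and $y\in S$. If $Q_y(t)=Q_y(t+1)$, the second inequality follows from $F(t)\ge F(t+1)$. Otherwise $Q_y(t)=w_I+H_y(e_I)$ for an occurrence $I$ of $y$ with $s_I=t$, and

$$F(t)\ge w_I+F(e_I)\ge w_I+\mu(H_y(e_I))\ge\mu(Q_y(t)).$$

By (6), every point of $A(S)\cap(V(t+1),V(t)]$ is at most $\max_{y\in S}Q_y(t)$. Hence

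$$\mu(V(t))\le\max\Big\{\mu(V(t+1)),\ \max_{y\in S}\mu(Q_y(t))\Big\}\le F(t).$$

This proves (8). Every point of $A(S)$ is at most $\max_{y\in S}H_y(0)$, so $|A(S)|\le F(0)=f(S)$. □

Next we compare the recursion with the linear program.

**Lemma 3 (Dual Bound).** $\mathrm{LP}\le(1+\tau)V(0)+R$.

*Proof.* Let $\Delta_i=V(i-1)-V(i)\ge0$, so that $\sum_i\Delta_i=V(0)$. For an occurrence $I$ of $y$, equation (4) gives

$$w_I\le H_y(s_I)-H_y(e_I)\le\sum_{i\in I}\Big(\Delta_i+[h_y(i-1)-h_y(i)]_+\Big).$$

Multiply by $W_I$ and sum over $I$. The constraints of (3) yield

$$\mathrm{LP}\le V(0)+\sum_yz_y\sum_i[h_y(i-1)-h_y(i)]_+.\tag{9}$$

Since $h_y(\ell)=0$,

$$\sum_i[h_y(i-1)-h_y(i)]_+=h_y(0)+\sum_i[h_y(i)-h_y(i-1)]_+.$$

Monotonicity of $H_y$ gives $h_y(i)-h_y(i-1)\le\Delta_i$, and this difference is positive only if $h_y(i)>0$. By (7),

$$\sum_yz_y[h_y(i)-h_y(i-1)]_+\le\tau\Delta_i.$$

Summing over $i$ and substituting in (9) proves the lemma. □

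**Lemma 4 (Depth).** $\int_0^\infty\min\{1,D(v)/\tau\}\,dv=V(0)+R/\tau$.

*Proof.* A value $v\in(0,V(0)]$ lies in $(V(t+1),V(t)]$ for some $t$ with $V(t)>0$. It belongs to $A_y$ whenever $Q_y(t)\ge V(t)$, so $D(v)\ge\tau$ by (5).

A value $v>V(0)$ belongs to $A_y$ exactly when $v\le Q_y(0)$. Thus $D(v)<\tau$ by (7), and $\int_{V(0)}^\infty D(v)\,dv=R$. □

*Proof of Theorem 1.* Draw $k$ motifs independently from the distribution $z/K$. A value $v$ is covered with probability

$$1-(1-D(v)/K)^k\ \ge\ 1-e^{-CD(v)}\ \ge\ (1-e^{-C\tau})\min\{1,D(v)/\tau\},$$

where the last step uses concavity and monotonicity. By Lemmas 4 and 3,

$$\mathbb E|A(S)|\ge(1-e^{-C\tau})\big(V(0)+R/\tau\big)\ge\frac{1-e^{-C\tau}}{1+\tau}\,\mathrm{LP}.$$

The integral in step 3 of Algorithm 1 is the expected uncovered length of $(0,v_{\max}]$, conditional on the first $j$ draws. Minimizing it at every step gives a set $S$ for which $|A(S)|$ is at least the expectation above. Lemma 2 completes the proof. □

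## 6. Appendix B: Proof for Theorem 4

Write $[q]=\{0,\dots,q-1\}$. A *projection game* is a distribution on the edges $e=(u,v_e)$ of a bipartite multigraph with sides $\mathcal U$ and $\mathcal V$, together with maps $\pi_e:[q]\to[q]$. Its *value* is the maximum, over labelings $a$, of $\Pr_e[\pi_e(a_u)=a_{v_e}]$. Smaller label sets can be padded to size $q$ without changing the value. We use two published results.

- **Minzer & Zheng (2024).** For every $\theta>0$, every sufficiently large power of two $q$, and every $\delta'>0$, it is NP-hard to distinguish value at least $1-\delta'$ from value at most $q^{-1+\theta}$.
- **Arora et al. (1998); Raz (1998).** There is $c_0>0$ such that, for all large $q$, it is NP-hard to distinguish value $1$ from value at most $q^{-c_0}$.

Let $\sigma$ denote the bound on the value in the No case, and assume $q\ge3$. Set

$$C=\frac1{2048\,\sigma},\qquad m=\lceil\log_2q\rceil+6.$$

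We may assume that $|\mathcal V|\ge64mC$ and that each $v\in\mathcal V$ has probability at most $2/|\mathcal V|$. To arrange this, take $n\ge\max\{|\mathcal V|,64mC\}$ and split each vertex of probability $p_v$ into $\lceil np_v\rceil$ copies, which share its edges equally. There are between $n$ and $2n$ copies, each of probability at most $1/n$, and the value is unchanged.

### 6.1. Construction

**Colors.** Identify the set of *colors* $\mathcal V\times[q]$ with the group $\mathbb Z_g$, where $g=q|\mathcal V|$. Let $\Gamma=\mathbb Z_g^q$ be an intermediate alphabet. The color of a word $(\xi_0,\dots,\xi_{q-1})\in\Gamma^q$ is

$$\sum_{j\in[q]}\xi_j[j].$$

Each color has exactly $|\Gamma|^q/g$ words.

**Random text.** Fix a constant $M$ that is a multiple of $m$, and let $T=2qM$. Draw $u$ from its marginal distribution. Then draw edges $e_0,\dots,e_{M-1}$ independently from the edge distribution conditioned on $u$. For $0\le i<T$, prescribe the color

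$$c_i=\big(v_e,\ \pi_e(i\bmod q)\big),\qquad\text{where } e=e_{\lfloor i/(2q)\rfloor}.$$

Choose $\xi_0,\dots,\xi_{T+q-2}\in\Gamma$ uniformly, subject to each window $(\xi_i,\dots,\xi_{i+q-1})$ having color $c_i$.

These constraints involve disjoint sets of coordinates, and any proper subset of the coordinates of one constraint is uniform. This gives the following property.

> **(U)** Given the colors, the letters at any set $J$ of positions are uniform, subject only to the constraints of the windows contained in $J$.

Finally, add $q$ copies of the zero letter at each end of the text.

**Binary encoding.** Choose $h:\Gamma\to\{0,1\}^p$, with $20\mid p$, so that any cyclic rotations of two distinct codewords have edit distance greater than $p/20$. The usual greedy construction suffices (compare Schulman & Zuckerman, 1999). Two length-$p$ strings within that distance have a common subsequence of length $p-p/20$, so each codeword excludes at most

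$$p^2\binom p{p/20}^2\,2^{p/20}\le p^2\,2^{0.63p}$$

strings. We can thus take $p=O(\log|\Gamma|)$ and find $h$ in polynomial time.

Replace each letter $\gamma$ by a *block* consisting of $10m$ copies of $h(\gamma)$. Set

$$b=10mp,\qquad L=qb,\qquad K=2|\Gamma|^q/q.$$

Blocks have length $b$. We obtain a random binary string of length $\ell_0=(T+3q-1)b\le3qMb$. The *rate* of a set of motifs is its expected cost on this string, divided by $\ell_0$.

### 6.2. Completeness

**Lemma 5.** *If the game has value at least $1-\delta'$, then at most $K$ motifs of length $L$ achieve rate at most $\delta'+2/M$ in the substitution model. If it has value $1$, then at most $K$ motifs with lengths in $[L,2L]$ tile every string in the support exactly.*

*Proof.* Fix an optimal labeling. Select the encodings of all words whose color is $(v,a_v)$ for some $v$. There are $|\mathcal V||\Gamma|^q/g=K/2$ of them.

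Cut the text into the windows starting at $a_u,\ a_u+q,\dots,a_u+T-q$. Each sampled edge corresponds to two of these windows, and both are selected motifs if the edge is satisfied. Fewer than $3q$ letters remain at the two ends. This gives the first claim.

For the second claim, all the windows are selected motifs. Each remaining end consists of $q$ zero letters and fewer than $q$ further letters, so its encoding has length in $[L,2L]$. There are at most $4|\Gamma|^{q-1}\le K/2$ possible ends, and we add them all. □

### 6.3. Soundness

Assume that the game has value at most $\sigma$. Fix a set $S$ of at most $CK$ motifs with lengths in $[L,2L]$.

For $P\in\{0,1\}^p$, let $\mathrm{dec}(P)$ be a letter whose codeword has a rotation closest to $P$ in edit distance, with ties broken in a fixed way. Index binary strings from zero, and define

$$\mathrm{read}(y,o,n)=\Big(\mathrm{dec}\big(y[o+jb,\ o+jb+p)\big)\Big)_{j=0}^{n-1}\in\Gamma^n.$$

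Call $y$ *long* if $|y|\ge L+2p$. Put

$$\mathcal D=\{\mathrm{read}(y,o,q):y\in S,\ o\in\{0,b/2\}\},$$

$$\mathcal D^+=\{\mathrm{read}(y,o,q+1):y\in S\text{ long},\ o\in\{0,p\}\}.$$

Each set has at most $2CK$ elements.

Divide $\xi_0,\dots,\xi_{T-1}$ into $M/m$ consecutive *stretches* of $2qm$ letters, and let $t=p/120$. A stretch is *cheap* if its encoding is within edit distance $t$ of a substring of some concatenation of motifs from $S$. The next lemma shows that a cheap stretch is tiled at an essentially constant offset, unless a long motif fits it.

**Lemma 6 (Constant Offset).** *A cheap stretch has at least one of the following properties, with positions counted from its start.*

*(i) Some $q+1$ consecutive letters form a word of $\mathcal D^+$.*

*(ii) For some $i_0\in\{0,\dots,2q\}$, the windows starting at $i_0+2qj$, for $j=0,\dots,m-2$, all belong to $\mathcal D$.*

*Proof.* Let $X$ be the encoded stretch, so $|X|=2mL$, and let $Z$ be the substring within distance $t$ of it. Suppose $i+p\le2mL-t$. An optimal alignment takes $Z[i,i+p)$, at cost at most $t$, to a substring of $X$ whose endpoints are within $t$ of $i$ and $i+p$. Thus $Z[i,i+p)$ is within distance $3t=p/40$ of $X[i,i+p)$. By the distance of the code,

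$$\text{if }[i,i+p)\text{ lies in one block of }X,\text{ then }\mathrm{dec}(Z[i,i+p))\text{ is the letter of that block.}\tag{10}$$

Let $s_0<s_1<\cdots$ be the positions in $Z$ at which motifs start, so that $s_0<2L$. Consider $k=0,\dots,2m-4$ in order. If none of motifs $0,\dots,k-1$ is long, then

$$0\le s_k-s_0-kL\le2pk.\tag{11}$$

In particular, $s_k+L+2p\le(2m-1)L+4mp\le2mL-t$. Hence (10) applies to all the pieces that we read from motif $k$.

Suppose motif $k$ is long. One of $[s_k,s_k+p)$ and $[s_k+p,s_k+2p)$ lies in a single block, and so do its translates by $b,2b,\dots,qb$. By (10), property (i) holds.

Otherwise none of these motifs is long, and (11) holds for all $k\le2m-4$. Choose $o\in\{0,b/2\}$ with $(s_0+o)\bmod b<b/2$, and put $i_0=\lfloor(s_0+o)/b\rfloor\le2q$. Since $2pk+p\le b/2$, the length-$p$ interval starting at $s_k+o+jb$ lies in block $i_0+kq+j$. By (10), the window starting at letter $i_0+kq$ belongs to $\mathcal D$. The even values of $k$ give (ii). □

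Let $\beta(v,a)$ be the fraction of the words of color $(v,a)$ that belong to $\mathcal D$, and define

$$\varphi(u,a)=\mathbb E\big[\beta(v_e,\pi_e(a))\mid u\big].$$

The standard random choice of a label from a list shows that $\varphi$ is usually small.

**Lemma 7 (Decoding).** $\Pr_u[\max_a\varphi(u,a)>1/2]\le1/4$.

*Proof.* Let $B_v=\sum_a\beta(v,a)$. Then

$$\sum_vB_v=\frac{g|\mathcal D|}{|\Gamma|^q}\le4C|\mathcal V|.$$

Hence $\mathbb E_eB_{v_e}\le8C$, and $\Pr_e[B_{v_e}>128C]\le1/16$.

Label each $u$ by a maximizer of $\varphi(u,\cdot)$. Label each $v$ with $B_v\le128C$ at random, giving it label $a$ with probability at least $\beta(v,a)/(128C)$. Label the other vertices arbitrarily. Since $\beta\le1$, the expected value of this labeling is at least

$$\frac{\mathbb E_u\max_a\varphi(u,a)-1/16}{128C}.$$

If the lemma failed, this would exceed $1/(2048C)=\sigma$, a contradiction. □

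**Lemma 8 (Soundness).** *The rate of $S$ in the indel model is at least $1/(7200\,qm^2)$.*

*Proof.* Fix a stretch. By (U), given the colors, any $q+1$ consecutive letters in it are uniform on a set of size $|\Gamma|^{q+1}/g^2$. Property (i) of Lemma 6 therefore has probability at most

$$2qm\cdot2CK\cdot\frac{g^2}{|\Gamma|^{q+1}}=\frac{8mC}{g^{q-2}}\le\frac18.$$

Now fix $u$ and $i_0$. The $m-1$ windows in property (ii) are separated by gaps, so their union contains no other window. Their colors come from independently sampled edges. By (U), they all belong to $\mathcal D$ with probability $\varphi(u,i_0\bmod q)^{m-1}$. By Lemma 7 and a union bound over $i_0$, property (ii) has probability at most

$$\frac14+(2q+1)\,2^{-(m-1)}\le\frac38.$$

Each stretch is thus cheap with probability at most $1/2$.

A parse gives an edit alignment, of no greater cost, between the text and the concatenation of its motifs. Cut this alignment at the stretch boundaries. Every stretch that is not cheap contributes more than $t$, so the rate is at least

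$$\frac{(M/m)(t/2)}{3qMb}=\frac1{7200\,qm^2}.\qquad\square$$

*Proof of Theorem 4.* Put $\varepsilon_q=1/(8000\,qm^2)$. Given a small $\varepsilon$, let $q$ be the largest power of two with $\varepsilon_q\ge\varepsilon$. Then $q=\varepsilon^{-1+o(1)}$ as $\varepsilon\to0$. Choose a rational $\delta'>0$ with $\delta'\le\varepsilon_q/10$, and in part (a) also $\delta'\le\delta/3$. Take $M\ge2/\delta'$.

Since $q$ and $M$ are constants, the distribution on strings has support of polynomial size $n_0$, and its probabilities are computable in polynomial time. Rounding them gives a list of $N=\lceil n_0/\delta'\rceil$ strings from the support whose uniform distribution is within total variation distance $\delta'$ of the original. This list is the MD instance.

The cost of one string lies in $[0,\ell_0]$, so $\mathrm{cost}(S)/\ell$ differs from the rate of $S$ by at most $\delta'$, for every $S$. Also $\ell\ge n_0\ge|\Gamma|$, so $L=O(\log\ell)$.

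In the No case, Lemma 8 shows that every set of at most $CK$ motifs with lengths in $[L,2L]$ has cost greater than $\varepsilon_q\ell\ge\varepsilon\ell$.

For (a), start from the theorem of Minzer and Zheng with $\sigma=q^{-1+\theta/2}$. Then $C\ge\varepsilon^{-1+\theta}$ for small $\varepsilon$. By Lemma 5, the Yes case has cost at most $3\delta'\ell\le\delta\ell$.

For (b), start from the games with perfect completeness and $\sigma=q^{-c_0}$. Then $C\ge\varepsilon^{-c_0/2}$ for small $\varepsilon$. By Lemma 5, the Yes case has cost zero. This proves (b) with $c=c_0/2$. □
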